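\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\R{\mathbb{R}}
\def\W{\mathcal{W}}
\def\one{\mathbf{1}}
\def\ind{\mathbb{I}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{theorem*}{Theorem}

\title{Robust Markowitz Beyond the Covariance Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for robust Markowitz portfolios are usually inherited from an estimator of the covariance matrix or of its action on a vector. In this way H\"ardle, Klochkov, Petukhina and Zhivotovskiy obtained an efficiently computable minimum variance portfolio with excess risk of order $\sqrt{(r\log r+\log(1/\delta))/T}$, given $T$ independent returns with four moments and effective rank $r$. We show that the portfolio can be learned faster, and under weaker assumptions. With $p\in(2,4]$ moments the minimax rate is
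\[
(r/T)^{\frac{2p-4}{3p-4}}+\big(\log(1/\delta)/T\big)^{2-\frac4p}.
\]
A one-pass gradient method attains it in polynomial time for every $\delta\ge e^{-\sqrt T}$, and for every $\delta$ when $r$ is bounded. In sequential form the guarantee holds for dependent, nonstationary and partly corrupted returns. For well-conditioned mean-variance problems we also reduce the dependence on the condition number from quadratic to linear.
\end{abstract}

\section{Introduction}

The portfolios of Markowitz (1952) depend on moments of the returns that have to be learned from data. Financial data make this difficult. The number of assets may exceed the number of observations, the tails are heavy, and the volatility changes over time.

H\"ardle, Klochkov, Petukhina and Zhivotovskiy (2022), henceforth HKPZ, addressed the first two difficulties. They run projected gradient descent and estimate each gradient $\Sigma w$ by a median-of-means method. For independent returns with bounded kurtosis, their bound on the excess risk is essentially the error of the Gaussian sample covariance matrix.

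That benchmark is not the right one for portfolios. Rare observations can bias the gradient substantially only in directions of large variance. These are also the directions in which the risk is strongly curved, so the bias does little harm there. A Euclidean bound on the gradient error loses this information. To exploit it, an algorithm has to screen observations in the geometry of the unknown covariance matrix. We give a simple rule that does so without first estimating that matrix.

The paper makes three contributions.
\begin{itemize}
\item We improve both main bounds of HKPZ in their own setting. In the ill-conditioned case the logarithm disappears, and the confidence level has no effect on the rate down to $\delta=e^{-\sqrt T}$. In the well-conditioned case we also save a factor of the condition number.
\item We require only $p>2$ moments and allow outliers. Our basic result bounds the regret of a trading rule whose conditional covariance matrices may depend on the past in an arbitrary way.
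\item We determine the minimax rate of the ill-conditioned minimum variance problem for all $p\in(2,4]$ and all confidence levels. For $p<4$ it is polynomially faster than the best rate for estimating $\Sigma w$.
\end{itemize}

\subsection{Notation}

We fix $p\in(2,4]$ and $K\ge1$. Positive constants $c,C$, and those hidden in $\lesssim$, depend only on $p$ and $K$. The symbol $\|\cdot\|$ stands for the Euclidean or the spectral norm, $\one$ for the vector of ones, and $\ind$ for an indicator. Given a horizon $T$, an effective rank $r\ge1$, a confidence level $\delta\in(0,1)$ and a number of outliers $m\ge0$, we put
\begin{gather*}
\alpha=2-\frac4p,\qquad \beta=\frac{\alpha}{1+\alpha}=\frac{2p-4}{3p-4},\qquad k=\log(e/\delta)+m,\\
\rho=\frac rT+\min\Big\{\frac kT,\frac{rk^2}{T^2}\Big\},\qquad
\Delta=\rho^\beta+\Big(\frac kT\Big)^\alpha,\qquad
\Delta_*=\Big(\frac rT\Big)^\beta+\Big(\frac kT\Big)^\alpha .
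\end{gather*}
Running times count arithmetic operations.

\section{Minimum variance and mean-variance portfolios}

Let the returns of $N$ assets have mean $\mu$ and covariance $\Sigma$. Subject to $\one^\top w=1$, the global minimum variance (GMV) portfolio minimizes $R(w;\Sigma)=\frac12w^\top\Sigma w$. The mean-variance (MV) portfolio maximizes $M_\gamma(w)=\mu^\top w-\gamma R(w;\Sigma)$ under the same constraint. We treat both through
\[
G_\gamma(w)=R(w;\Sigma)-\gamma^{-1}\mu^\top w,\qquad \gamma\in(0,\infty],
\]
so that $G_\infty=R$ and $M_\gamma=-\gamma G_\gamma$. We assume that a constrained minimizer exists and denote any such minimizer by $w^*$.

Let $r=\Tr(\Sigma)/\|\Sigma\|$ and let $\kappa$ be the condition number of $\Sigma$. For i.i.d.\ returns with bounded kurtosis, HKPZ (Corollary 4.1 and Theorem 3.1) construct efficient estimators such that, with probability at least $1-\delta$,
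\begin{align}
R(\hat w;\Sigma)-R(w^*;\Sigma)&\lesssim\|\Sigma\|\|w^*\|^2\sqrt{\frac{r\log r+\log(1/\delta)}{T}},\label{old1}\\
M_\gamma(w^*)-M_\gamma(\hat w)&\lesssim\big(\gamma^{-1}+\gamma\|\Sigma\|\|w^*\|^2\big)\,\kappa^2\,\frac{r\log r+\log(1/\delta)}{T}.\label{old2}
\end{align}
The second bound requires $T\gtrsim\kappa^2(r\log r+\log(1/\delta))$. In the same setting our results read as follows.

\begin{theorem*}[Four moments, simplified]
Let $k=\log(e/\delta)$ and $T\ge C(r+k)$. There are polynomial-time estimators such that, with probability at least $1-\delta$,
\begin{align*}
R(\hat w;\Sigma)-R(w^*;\Sigma)&\lesssim\|\Sigma\|\|w^*\|^2\bigg(\sqrt{\frac rT}+\min\bigg\{\sqrt{\frac kT},\frac{\sqrt r\,k}{T}\bigg\}\bigg),\\
M_\gamma(w^*)-M_\gamma(\hat w)&\lesssim\big(\gamma^{-1}+\gamma\|\Sigma\|\|w^*\|^2\big)\,\kappa\,\frac{r+k}{T}.
\end{align*}
\end{theorem*}

For example, if $r$ is bounded and $\delta=e^{-\sqrt T}$, the rate $T^{-1/4}$ in \eqref{old1} becomes $T^{-1/2}$. Small effective rank is the empirically relevant case: HKPZ report $r\approx3$ and $r\approx7$ for their two equity data sets.

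\subsection{Related work in robust statistics}

\emph{Means and covariances.} Lugosi and Mendelson (2019) showed that a mean can be estimated at the Gaussian rate under two moments. For MV portfolios we use the following efficient version (Diakonikolas, Kane and Pensia, 2020). From $T\ge Ck$ i.i.d.\ observations, at most $m$ of which are replaced arbitrarily, one can compute in polynomial time a vector $\hat\mu$ such that, with probability at least $1-\delta$,
\begin{equation}\label{mean}
\|\hat\mu-\mu\|^2\lesssim(\Tr\Sigma+\|\Sigma\|k)/T .
\end{equation}
Abdalla and Zhivotovskiy (2022) attain the Gaussian rate for the covariance matrix by an estimator that is not known to be efficiently computable. Plugging it in would remove only the logarithm from \eqref{old1}.

\emph{Regression.} The GMV problem is a misspecified least squares problem. For independent data with four moments, a confidence term of order $\log(1/\delta)/T$ is known from the procedures of Audibert and Catoni (2011) and Lugosi and Mendelson (2020), for which no efficient implementation is known. In the efficient method of Hsu and Sabato (2016), $\log(1/\delta)$ multiplies the dimension. Cherapanamjeri et al.\ (2020) use certifiable moment conditions. Hopkins and Tiegel (2026) avoid these at the cost of polynomial factors in the dimension. Tajdini et al.\ (2026) obtain optimal rates in the ambient dimension for conditionally centered noise of infinite variance and a design with four moments.

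\emph{Sequential methods.} For clipped stochastic gradient descent, Das et al.\ (2024) prove bounds whose leading term is at best $\sqrt{(r+\sqrt r\log(1/\delta))/T}$ in our notation. Zhang et al.\ (2026) obtain, for general convex objectives, a confidence cost governed by a directional moment of the gradient noise. Such general bounds do not relate the noise in a direction to the curvature in that direction, which is the source of our gain. Warmuth and Kuzmin (2012) study online variance minimization when each covariance matrix is revealed. We see only one return per date.

\subsection{Screened gradients for portfolio optimization}\label{sec:screen}

Let $(\mathcal F_t)$ be a filtration. We write $\E_t,\P_t$ for expectation and probability given $\mathcal F_{t-1}$.

\begin{assumption}[Conditional moment equivalence]\label{ass}
The vectors $X_t\in\R^N$ are adapted. With $\Sigma_t=\E_tX_tX_t^\top$ and $\|v\|_t^2=v^\top\Sigma_tv$, almost surely
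\[
\big(\E_t|v^\top X_t|^p\big)^{1/p}\le K\|v\|_t\ \text{ for all }v,\qquad\|\Sigma_t\|\le\sigma^2,\qquad\Tr\Sigma_t\le r\sigma^2 .
\]
We observe an adapted sequence $X'_1,\dots,X'_T$ with $X'_t\ne X_t$ on at most $m$ dates.
\end{assumption}

For conditionally centered returns, $\Sigma_t$ is the conditional covariance matrix. No stationarity or mixing is imposed. The corruption may depend on past and current returns, but it cannot anticipate future ones. Our procedures take $p,K,\sigma,r,m,\delta$ as inputs.

Fix a center $w_0$, a radius $D>0$ and a nonempty closed convex set $\W\subset\{w:\|w-w_0\|\le D\}$. Fix also a scale $s\ge\sigma\max\{D,\sup_{w\in\W}\|w\|\}$. The basic example is
\begin{equation}\label{basic}
w_0=0,\qquad\W=\{w:\one^\top w=1,\ \|w\|\le D\},\qquad s=\sigma D .
\end{equation}
Suppose $r+k\le T$, and set
\begin{gather*}
q=\max\Big\{\Big(\frac{\sigma^2D^2\rho}{s^2}\Big)^{\frac1{1+\alpha}},\frac kT\Big\}\le1,\qquad V=K^4q^{\alpha-1},\\
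c_0=(2K^2)^{-\frac p{p-2}},\qquad L=\frac{128}{c_0},\qquad\nu=\frac{Lr}{q}.
\end{gather*}
The choice of $q$ ensures that
\begin{equation}\label{tuning}
k\le qT,\qquad s\sigma D\sqrt{V\rho}\le K^2s^2q^\alpha .
\end{equation}

We maintain a matrix $B_t$ of size $N+1$, starting from $B_0=\nu I$. At date $t$ we hold an $\mathcal F_{t-1}$-measurable portfolio $w_t\in\W$, observe $x=X'_t$, and take three steps.
\begin{enumerate}
\item Form
\[
\xi_t=\frac{w_t^\top x}{s},\qquad z_t=\frac1{\sqrt2\,\sigma}\Big(x,\ \frac{(w_t-w_0)^\top x}{D}\Big),\qquad g_t=\frac{\xi_tz_t}{\sqrt V}\,\ind\{|\xi_t|\le Kq^{-1/p}\}.
\]
\item Estimate the gradient $\Sigma_tw_t$ by $\hat a_t=\chi_t\,xx^\top w_t$, where
\[
\chi_t=\ind\big\{|\xi_t|\le Kq^{-1/p},\ \ \|g_t\|^2\le\nu,\ \ g_t^\top B_{t-1}^{-1}g_t\le1/L\big\}.
\]
\item Update $B_t=B_{t-1}+A_t-\chi_tg_tg_t^\top$, where
\[
A_t=\begin{cases}L\,z_tz_t^\top\,\ind\{\|z_t\|^2\le Lr\}&\text{if }kr\le T\quad\text{(case a)},\\ L\,(I-B_{t-1}/\nu)&\text{if }kr>T\quad\text{(case b)}.\end{cases}
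\]
\end{enumerate}
A date costs $O(N^2)$ operations in case a, by rank-one updates of the inverse, and $O(N^3)$ in case b.

The matrix $B_t$ acts as a budget for each direction. Accepted gradients draw on it, and in case a the returns themselves replenish it. The accepted gradients in a direction are therefore controlled by the variance accumulated in that direction.

\begin{proposition}\label{prop}
Let Assumption~\ref{ass} hold, let $r+k\le T$, and let $w_t\in\W$ be any predictable sequence. With probability at least $1-\delta$, we have $\sum_t\|\hat a_t\|^2\lesssim s^2\sigma^2VrT$ and, simultaneously for all $u\in\W$,
\[
\sum_{t=1}^T(\Sigma_tw_t-\hat a_t)^\top(w_t-u)\le\frac12\sum_{t=1}^T\|w_t-u\|_t^2+Cs^2q^\alpha T .
\]
\end{proposition}

The curvature of the risk will cancel the first term on the right. The proof is in Section~\ref{pf:prop}.

\begin{remark}
Several ingredients are borrowed. Matrix barriers are due to Batson, Spielman and Srivastava (2012), and Srivastava and Vershynin (2013) applied them to random vectors. Cohen, Musco and Pachocki (2016) bound online leverage scores by a log-determinant. The quadratic offset is in the spirit of Liang, Rakhlin and Sridharan (2015). Uniformity in $u$ comes from the Gaussian smoothing of Catoni and Giulini (2017). The step specific to this paper is to let the returns replenish the barrier that screens the gradients.
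\end{remark}

\section{Ill-conditioned case}

Let $\varphi_t:\R^N\to\R$ be convex functions known at date $t-1$, and put $F_t(w)=R(w;\Sigma_t)+\varphi_t(w)$. The GMV problem has $\varphi_t=0$. A linear $\varphi_t$ accommodates a forecast of the mean. Starting from $\tilde w_0=w_0$, we use the updates
\begin{equation}\label{upd}
w_t=\mathop{\rm argmin}_{w\in\W}\Big\{\varphi_t(w)+\frac{\|w-\tilde w_{t-1}\|^2}{2\eta}\Big\},\qquad\tilde w_t=w_t-\eta\hat a_t .
\end{equation}
We begin with a deterministic statement, a variant of the argument of Zinkevich (2003).

\begin{lemma}\label{det}
For every $u\in\W$,
\[
\sum_t\big(F_t(w_t)-F_t(u)\big)\le\frac{D^2}{2\eta}+\frac\eta2\sum_t\|\hat a_t\|^2+\sum_t\Big[(\Sigma_tw_t-\hat a_t)^\top(w_t-u)-\frac12\|w_t-u\|_t^2\Big].
\]
\end{lemma}

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, let $r+k\le T$, and take $\eta=D/(s\sigma\sqrt{VrT})$. With probability at least $1-\delta$,
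\[
\frac1T\sum_{t=1}^TF_t(w_t)-\min_{u\in\W}\frac1T\sum_{t=1}^TF_t(u)\lesssim s^2\bigg[\Big(\frac{\sigma^2D^2\rho}{s^2}\Big)^\beta+\Big(\frac kT\Big)^\alpha\bigg].
\]
When $s=\sigma D$, as in \eqref{basic}, the right side equals $\sigma^2D^2\Delta$.
\end{theorem}

\begin{proof}
Insert Proposition~\ref{prop} into Lemma~\ref{det}. The first two terms are at most $Cs\sigma D\sqrt{VrT}$. This is at most $Cs^2q^\alpha T$ by \eqref{tuning}, because $r\le\rho T$. It remains to substitute the value of $q$.
\end{proof}

\begin{remark}
The weights are stable. If $\varphi_t=0$, then $\|w_{t+1}-w_t\|\le\eta\|\hat a_t\|$. On the same event, therefore, $\sum_t\|w_{t+1}-w_t\|^2\lesssim D^2$.
\end{remark}

We now return to the setting of HKPZ. By the \emph{i.i.d.\ model} we mean that the $X_t$ have a common law with unknown mean $\mu$ and covariance $\Sigma$, that $X_t$ is independent of $\mathcal F_{t-1}$, and that Assumption~\ref{ass} holds for $X_t-\mu$ and $X_t'-\mu$. Their setting is the case $p=4$, $m=0$. The next estimator needs no bound on $\|w^*\|$.

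\begin{theorem}\label{iid}
In the i.i.d.\ model let $T\ge C(r+k)$ and $\gamma\in(0,\infty]$. There is a polynomial-time estimator $\hat w$ with $\one^\top\hat w=1$ such that, with probability at least $1-\delta$,
\[
G_\gamma(\hat w)-G_\gamma(w^*)\lesssim\big(\sigma^2\|w^*\|^2+\gamma^{-2}\big)\,\Delta .
\]
\end{theorem}

We note some consequences.
\begin{itemize}
\item We always have $\Delta\le2((r+k)/T)^\beta$. For $p=4$ the bound is thus never worse than \eqref{old1}. It also covers the MV portfolio, for which HKPZ have no ill-conditioned result.
\item If $k\le\max\{\sqrt T,r\}$, then $\rho\le2r/T$ and $\Delta\le2\Delta_*$. For every $k\le T$ we have $\Delta\lesssim r^\beta\Delta_*$, because $2\beta\ge\alpha$.
\item For GMV the estimator consists of $O(\log T)$ parallel copies of \eqref{upd} and reads the data once. The condition on $T$ can be dropped in this case. If it fails, then $\Delta\gtrsim1$ and the equally weighted portfolio satisfies the bound.
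\end{itemize}

\section{Well-conditioned case}

A lower bound on the spectrum allows us to restart \eqref{upd} on shrinking balls, as in Juditsky and Nesterov (2014).

\begin{theorem}\label{well}
In the i.i.d.\ model let $T\ge C(r+k)$ and $\gamma\in(0,\infty]$. Suppose $\Sigma\succeq(\sigma^2/\kappa)I$ for a known $\kappa$. There is a polynomial-time estimator $\hat w$ with $\one^\top\hat w=1$ such that, with probability at least $1-\delta$,
\[
G_\gamma(\hat w)-G_\gamma(w^*)\lesssim\big(\sigma^2\|w^*\|^2+\gamma^{-2}\big)\Big(\frac{\kappa(r+k)}{T}\Big)^\alpha .
\]
\end{theorem}

For $p=4$, multiplying by $\gamma$ gives \eqref{old2} with $\kappa$ in place of $\kappa^2$ and without the logarithm. The required sample size no longer involves $\kappa$.

\section{Evaluation of optimality}

\begin{theorem}\label{opt}
Let $r+k\le T$.
\begin{enumerate}
\item[(i)] Let $K=3$, $\sigma^2=6$ and $\delta\le1/8$. There is a dimension $N$ with the following property. For every estimator with $\one^\top\hat w=1$ there is an instance of the i.i.d.\ model with $\mu=0$, $\|\Sigma\|\ge1$ and $\|w^*\|^2\le2/N$ in which, with probability greater than $\delta$,
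\[
R(\hat w;\Sigma)-R(w^*;\Sigma)\ge c\,\sigma^2\|w^*\|^2\Delta_* .
\]
\item[(ii)] Let Assumption~\ref{ass} hold and let $\W$ be as in \eqref{basic}. There is a predictable rule $w_t\in\W$, which we do not claim to be efficient, such that with probability at least $1-\delta$,
\[
\frac1T\sum_tR(w_t;\Sigma_t)-\min_{u\in\W}\frac1T\sum_tR(u;\Sigma_t)\lesssim\sigma^2D^2\Delta_* .
\]
\end{enumerate}
\end{theorem}

Averaging the iterates turns a sequential rule into an estimator. Hence $\Delta_*$ is the dimension-free minimax rate for both problems, and dependence costs nothing in the rate. Our efficient procedures attain $\Delta_*$ whenever $k\le\max\{\sqrt T,r\}$ or $r$ is bounded.

The construction for part (i) also shows that $\Sigma w$ cannot in general be estimated with error below $c\sigma^2\|w\|(r/T)^{1-2/p}$; see Section~\ref{pf:low}. With three moments, for instance, the gradient cannot be learned faster than $(r/T)^{1/3}$, while the excess risk decays as $(r/T)^{2/5}$.

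\section{Conclusion and discussion}

The excess risk of a robust Markowitz portfolio can be of smaller order than the error of any covariance estimator. One screened pass over the data suffices, and neither independence nor fourth moments are needed.

One gap remains. When $r$ is large and $k$ exceeds both $\sqrt T$ and $r$, our efficient rate $\Delta$ may exceed $\Delta_*$. We do not know the best polynomial-time rate in this range. The statistical query lower bounds of Adil et al.\ (2026) for ill-conditioned robust regression suggest that some loss is unavoidable. Our constants are also large and deteriorate as $p\downarrow2$, and we make no empirical claims.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abdalla, P. and Zhivotovskiy, N. (2022). Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.

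Adil, D., B{\l}asiok, J., Chen, H. and Sridharan, D. N. (2026). On efficient robust regression with subquadratic samples. arXiv:2605.18042.

Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. \emph{Ann. Statist.} 39.

Batson, J., Spielman, D. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41.

Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Cherapanamjeri, Y., Hopkins, S., Kathuria, T., Raghavendra, P. and Tripuraneni, N. (2020). Algorithms for heavy-tailed statistics: regression, covariance estimation, and beyond. \emph{STOC}.

Cohen, M., Musco, C. and Pachocki, J. (2016). Online row sampling. \emph{APPROX}.

Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3.

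Das, A., Nagaraj, D., Pal, S., Suggala, A. and Varshney, P. (2024). Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. arXiv:2410.20135.

Diakonikolas, I., Kane, D. and Pensia, A. (2020). Outlier robust mean estimation with subgaussian rates via stability. \emph{NeurIPS}.

H\"ardle, W. K., Klochkov, Y., Petukhina, A. and Zhivotovskiy, N. (2022). Robustifying Markowitz. arXiv:2212.13996.

Hopkins, S. and Tiegel, S. (2026). Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303.

Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17.

Juditsky, A. and Nesterov, Y. (2014). Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. \emph{Stoch. Syst.} 4.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}.

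Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.} 47.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.} 22.

Markowitz, H. (1952). Portfolio selection. \emph{J. Finance} 7.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41.

Tajdini, A., Lee, J. C. H., Scarlett, J. and Jamieson, K. (2026). Optimal linear regression without a variance. arXiv:2611.27983.

Warmuth, M. and Kuzmin, D. (2012). Online variance minimization. \emph{Mach. Learn.} 87.

Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H. and Lin, Z. (2026). Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}.
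\par}

\appendix
\section{Proofs}

Quantities such as $g_t,z_t,\chi_t,A_t$ are predictable functions of the observation $x$. Under $\E_t$ and $\P_t$ they are evaluated at the clean return $X_t$. Elsewhere they are evaluated at $X'_t$. We let $\psi(y)=\max\{-1,\min\{y,1\}\}$, so that $|\psi(y)|\le|y|$ and $|\psi(y)-y|\le y^2$.

\subsection{Two auxiliary lemmas}

\begin{lemma}\label{conc}
Let $f_t(x,v)$ be predictable functions with values in $[-1,1]$. Let $\ell\ge k$, and let $Z\sim\mathcal N(0,I/\ell)$ be independent of the data. With probability at least $1-\delta/8$, for all $\|v\|\le1$,
\[
\sum_t\E_Zf_t(X'_t,v+Z)\le\sum_t\E_Z\E_t(f_t+f_t^2)(X_t,v+Z)+3\ell .
\]
In particular, if $f_t\in[0,1]$ does not depend on $v$, each of the following holds with probability at least $1-\delta/8$:
\begin{equation}\label{two}
\sum_tf_t\le2\sum_t\E_tf_t+3k,\qquad\sum_tf_t\ge\frac12\sum_t\E_tf_t-6k .
\end{equation}
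\end{lemma}

\begin{proof}
Put $M(v)=\exp\sum_t[f_t(X_t,v)-\E_t(f_t+f_t^2)(X_t,v)]$. Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $\E M(v)\le1$. By Markov's inequality, $\E_ZM(Z)\le8/\delta$ with probability at least $1-\delta/8$. On this event the Donsker--Varadhan inequality gives
\[
\E_Z\log M(v+Z)\le\ell\|v\|^2/2+\log(8/\delta)\quad\text{for all }v.
\]
Replacing $X_t$ by $X'_t$ changes the sum of the $f_t$ by at most $2m$, and $\ell/2+\log(8/\delta)+2m\le3\ell$. For \eqref{two}, take $\ell=k$ and use $f_t$ and $-f_t/2$.
\end{proof}

\begin{lemma}\label{mom}
Let $w,h$ and $B\succeq0$ be predictable, with $\|w\|_t\le1$. Put $\xi=w^\top X_t$. For every event $E$ and every $q\in(0,1]$:
\begin{enumerate}
\item[(i)] $\E_t|\xi\,h^\top X_t|\ind_E\le K^2\|h\|_t\,\P_t(E)^{\alpha/2}$;
\item[(ii)] $\P_t(|\xi|>Kq^{-1/p})\le q$ and $\E_t\xi^2(h^\top X_t)^2\ind\{|\xi|\le Kq^{-1/p}\}\le K^4q^{\alpha-1}\|h\|_t^2$;
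\item[(iii)] $\P_t\big(X_t^\top BX_t\ge\frac12\Tr(B\Sigma_t)\big)\ge c_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is H\"older's inequality, as $1-2/p=\alpha/2$. The first claim of (ii) is Markov's inequality. For the second, let $\tau=Kq^{-1/p}$. Since $2p/(p-2)\ge p$,
\[
\big(\E_t|\xi|^{\frac{2p}{p-2}}\ind\{|\xi|\le\tau\}\big)^{\frac{p-2}p}\le\tau^{4-p}K^{p-2}=K^2q^{\alpha-1},
\]
and H\"older's inequality applies again.

For (iii), the variable $Y=X_t^\top BX_t$ is a sum of squares of linear forms. Minkowski's inequality gives $(\E_tY^{p/2})^{2/p}\le K^2\E_tY$. Hence
\[
\tfrac12\E_tY\le\E_tY\ind\{Y\ge\tfrac12\E_tY\}\le K^2\,\E_tY\;\P_t(Y\ge\tfrac12\E_tY)^{1-2/p}.
\]
This proves the claim, which is trivial when $\E_tY=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{pf:prop}

Put $S_t=\E_tz_tz_t^\top$ and $\bar g_t=\chi_tg_t$. The map $x\mapsto z_t$ is linear with norm at most $1/\sigma$. Together with Lemma~\ref{mom}(ii), this gives
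\[
\|S_t\|\le1,\qquad\Tr S_t\le r,\qquad\E_tg_tg_t^\top\preceq S_t .
\]
We apply Lemma~\ref{conc} at most five times, always with $\ell=k$, and work on the intersection of the resulting events.

\paragraph{Step 1: the budget stays positive.}
If $B_{t-1}\succ0$, the acceptance rule gives $B_{t-1}-\bar g_t\bar g_t^\top\succ0$. In case a, $A_t\succeq0$, so $B_t\succ0$ for all $t$. In case b we have $\nu\ge L$ and
\[
\nu I-B_t=(1-L/\nu)(\nu I-B_{t-1})+\bar g_t\bar g_t^\top .
\]
By induction, $0\prec B_t\preceq\nu I$ and $0\preceq A_t\preceq LI$ in that case.

\paragraph{Step 2: rejections are rare.}
Define
\[
a_t=\min\{Lg_t^\top B_{t-1}^{-1}g_t,1\},\quad b_t=\min\{\Tr(B_{t-1}^{-1}A_t),1\},\quad h_t=\min\{L\Tr(B_{t-1}^{-1}S_t),1\}.
\]
By Jensen's inequality, $\E_ta_t\le h_t$. We claim that
\begin{equation}\label{drift}
\E_tb_t\ge c_0h_t/4-q .
\end{equation}
In case a, $\P_t(\|z_t\|^2>Lr)\le1/L\le c_0/2$. By Lemma~\ref{mom}(iii), $b_t\ge h_t/2$ with conditional probability at least $c_0/2$. In case b, the matrix $B_{t-1}^{-1}-I/\nu$ is positive semidefinite, so
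\[
L\Tr(B_{t-1}^{-1}S_t)\le L\Tr(B_{t-1}^{-1}-I/\nu)+Lr/\nu=\Tr(B_{t-1}^{-1}A_t)+q .
\]
Thus $b_t\ge h_t-q$, and \eqref{drift} holds in both cases.

Adding $A_t$ to $B_{t-1}$ multiplies the determinant by at least $1+b_t$. Subtracting $\bar g_t\bar g_t^\top$ afterwards multiplies it by $1-\bar g_t^\top(B_{t-1}+A_t)^{-1}\bar g_t\ge1-a_t/L$. Therefore
\[
\sum_t\Big(\frac{b_t}2-\frac{2a_t}L\Big)\le\log\frac{\det B_T}{\det B_0}\le\frac{\Tr(B_T-B_0)}{\nu}\le LqT .
\]
The last step uses $\Tr A_t\le L^2r$ in case a and $B_T\preceq B_0$ in case b. Apply \eqref{two} to $a_t$ and $b_t$, and then use \eqref{drift}:
\[
\Big(\frac{c_0}{16}-\frac4L\Big)\sum_th_t\le(L+1)qT+6k .
\]
The coefficient on the left equals $c_0/32$, and $k\le qT$. Hence $\sum_th_t\lesssim qT$. The rejection probability $\epsilon_t=\P_t(\chi_t=0)$ is at most $q+r/\nu+\E_ta_t\le2q+h_t$. Since $\alpha\le1$, concavity yields
\begin{equation}\label{rej}
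\sum_t\epsilon_t^\alpha\lesssim q^\alpha T .
\end{equation}

\paragraph{Step 3: squares of accepted gradients.}
Applying \eqref{two} to $\|\bar g_t\|^2/\nu$ gives
\begin{equation}\label{norms}
\sum_t\|\bar g_t\|^2\le2rT+3k\nu\lesssim rT .
\end{equation}
As $\|\hat a_t\|^2\le2s^2\sigma^2V\|\bar g_t\|^2$, the first assertion of the proposition follows.

For $\|v\|\le1$ put $Q(v)=\sum_tv^\top S_tv$, and let
\[
\Lambda=T^2\rho/k=rT/k+\min\{T,rk\}.
\]
We claim that, for all such $v$,
\begin{equation}\label{squares}
\sum_t(v^\top\bar g_t)^2\le\nu+\sum_tv^\top A_tv\lesssim Q(v)+\Lambda .
\end{equation}
The first inequality holds because $B_T\succ0$. Next, $\nu\le LrT/k$. In case b we have $\sum_tv^\top A_tv\le LT$, which suffices.

In case a, apply Lemma~\ref{conc} to $f_t=\min\{v^\top A_tv/(L^2r),1\}$. For $\|v\|\le1$ the minimum equals its first argument. Moreover, $|z_t^\top(v+Z)|\ge|z_t^\top v|$ with probability at least $1/2$ over $Z$. Hence
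\[
\frac12\sum_tv^\top A_tv\le2L\big(Q(v)+rT/k\big)+3L^2rk ,
\]
which proves \eqref{squares}.

\paragraph{Step 4: fluctuations.}
For a deterministic $\theta>0$, apply Lemma~\ref{conc} to $f_t=-\psi(\theta v^\top\bar g_t)$. The properties of $\psi$ give, for all $\|v\|\le1$,
\[
\theta\sum_tv^\top(\E_t\bar g_t-\bar g_t)\le\theta^2\sum_t\Big[(v^\top\bar g_t)^2+\frac{\|\bar g_t\|^2}{k}\Big]+2\theta^2\Big(Q(v)+\frac{rT}k\Big)+3k .
\]
By \eqref{norms} and \eqref{squares}, the right side is at most $C\theta^2(Q(v)+\Lambda)+3k$.

Given $u\in\W$, take $v=2^{-1/2}\big((w_0-u)/D,\,1\big)$. Then $\|v\|\le1$ and $v^\top z_t=x^\top(w_t-u)/(2\sigma D)$ for every $t$. With $\Gamma=2s\sigma D\sqrt V$, it follows that
\[
\hat a_t^\top(w_t-u)=\Gamma v^\top\bar g_t,\qquad H:=\sum_t\|w_t-u\|_t^2=4\sigma^2D^2Q(v).
\]
Choose $\theta=\min\{c\sigma^2D^2/\Gamma,\sqrt{k/\Lambda}\}$ with $c$ small. This choice does not depend on $u$. Using \eqref{tuning}, we obtain
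\begin{equation}\label{fluct}
\sum_t(\E_t\hat a_t-\hat a_t)^\top(w_t-u)\le\frac H4+C\big(\Gamma T\sqrt\rho+s^2Vk\big)\le\frac H4+Cs^2q^\alpha T .
\end{equation}

\paragraph{Step 5: bias.}
By Lemma~\ref{mom}(i),
\[
(\Sigma_tw_t-\E_t\hat a_t)^\top(w_t-u)\le K^2s\|w_t-u\|_t\,\epsilon_t^{\alpha/2}\le\frac14\|w_t-u\|_t^2+K^4s^2\epsilon_t^\alpha .
\]
Sum over $t$, use \eqref{rej}, and add \eqref{fluct}. \qed

\subsection{Proof of Lemma~\ref{det}}

The optimality condition in \eqref{upd} gives
\[
\eta\big(\varphi_t(w_t)-\varphi_t(u)\big)\le(\tilde w_{t-1}-w_t)^\top(w_t-u)\le\tfrac12\big(\|\tilde w_{t-1}-u\|^2-\|w_t-u\|^2\big).
\]
Expanding the square gives
\[
\eta\,\hat a_t^\top(w_t-u)=\tfrac12\big(\|w_t-u\|^2-\|\tilde w_t-u\|^2+\eta^2\|\hat a_t\|^2\big).
\]
Add these relations and sum over $t$. The distances telescope, and $\|\tilde w_0-u\|\le D$. Conclude with the identity
\[
R(w_t;\Sigma_t)-R(u;\Sigma_t)=(\Sigma_tw_t)^\top(w_t-u)-\tfrac12\|w_t-u\|_t^2. \qquad\qed
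\]

\subsection{Proof of Theorem~\ref{iid}}

Replacing $T$ and $\delta$ by fixed fractions of themselves changes $\Delta$ by at most a constant factor. We use this when splitting the sample. The first task is to remove the need for a radius.

\begin{lemma}\label{radius}
Let Assumption~\ref{ass} hold with $\Sigma_t=\Sigma$ for all $t$, and let $T\ge C(r+k)$. Let $\mathcal H$ be a hyperplane not containing $0$, and let $y$ be a known vector. Suppose $w^\circ$ minimizes $F(w)=\frac12w^\top\Sigma w-y^\top w$ on $\mathcal H$. A polynomial-time estimator $\hat w\in\mathcal H$ satisfies $F(\hat w)-F(w^\circ)\lesssim\sigma^2\|w^\circ\|^2\Delta$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $\lambda=C_0\sigma^2\Delta$ for a large constant $C_0\ge1$. Let $w^\lambda$ minimize $F_\lambda=F+\frac\lambda2\|\cdot\|^2$ on $\mathcal H$, so that $\|w^\lambda\|\le\|w^\circ\|$. Write $\Pi$ for the projection onto $\mathcal H$, and put $\bar w=\Pi[y/(\sigma^2+\lambda)]$. The identity
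\[
w^\lambda=\Pi\big[(y+(\sigma^2I-\Sigma)w^\lambda)/(\sigma^2+\lambda)\big]
\]
implies $\|w^\lambda-\bar w\|\le\sigma^2\|w^\lambda\|/(\sigma^2+\lambda)$. Since $\lambda\ge\sigma^2/T$, we get $\|\bar w\|/2\le\|w^\lambda\|\le2T\|\bar w\|$.

For $0\le j\le J=\lceil\log_2(8T)\rceil$ put $D_j=2^j\|\bar w\|$ and $\W_j=\{w\in\mathcal H:\|w\|\le D_j\}$. Run \eqref{upd} on $\W_j$ with $w_0=0$, $s=\sigma D_j$, $\varphi_t(w)=\frac\lambda2\|w\|^2-y^\top w$ and confidence level $\delta/(J+1)$. Each update is an explicit projection. Let $\hat w_j$ be the average iterate.

The new confidence parameter is $k'=k+\log(J+1)$, and it changes $\Delta$ by at most a constant factor. Indeed, either $k'\le2k$ or $k'\lesssim T^\beta\le\sqrt T$. In the second case the new $\rho$ is at most $Cr/T$, and $(k'/T)^\alpha\lesssim T^{-\beta}$. By Theorem~\ref{main} and convexity, with probability at least $1-\delta$,
\[
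F_\lambda(\hat w_j)-\min_{\W_j}F_\lambda\le C\sigma^2D_j^2\Delta\le\lambda D_j^2/32\quad\text{for all }j .
\]
By strong convexity, $\hat w_j$ is then within $D_j/4$ of the minimizer of $F_\lambda$ on $\W_j$.

Output $\hat w=\hat w_j$ for the first $j$ with $\|\hat w_j\|\le D_j/2$. For this $j$ the norm constraint is inactive at the minimizer, so the minimizer is $w^\lambda$. Every $j$ with $D_j\ge4\|w^\lambda\|$ passes the test, including $j=J$. The selected radius is therefore at most $8\|w^\lambda\|$, and
\[
F(\hat w)\le F_\lambda(w^\lambda)+2\lambda\|w^\lambda\|^2\le F(w^\circ)+\tfrac52\lambda\|w^\circ\|^2 .\qedhere
\]
\end{proof}

For $\gamma=\infty$, apply the lemma with $y=0$ to the differences $(X_{2t}-X_{2t-1})/\sqrt2$. They are centered, have covariance $\Sigma$ and moment constant $\sqrt2K$, and at most $m$ of them are corrupted.

For $\gamma<\infty$, compute $\hat\mu$ from the first half of the sample. By \eqref{mean} we may assume $\|\hat\mu-\mu\|\le\sigma$. Condition on that half. On the second half, the vectors $(X_t-\hat\mu,\sigma)\in\R^{N+1}$ satisfy Assumption~\ref{ass} with $K+1$ and $3\sigma^2$ in place of $K$ and $\sigma^2$. Apply the lemma to them with
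\[
\mathcal H=\{(w,b):\one^\top w=1\},\qquad y=\gamma^{-1}(\hat\mu,-\sigma).
\]
A direct computation gives
\[
F(w,b)=G_\gamma(w)+\tfrac12\big((\mu-\hat\mu)^\top w+\sigma b+\gamma^{-1}\big)^2-\tfrac12\gamma^{-2}.
\]
So $F$ is minimized at $(w^*,b^*)$, where $b^*$ makes the square vanish. In particular $\sigma|b^*|\le\gamma^{-1}+\sigma\|w^*\|$. The excess of $G_\gamma$ at $w$ is at most the excess of $F$ at $(w,b)$, and the theorem follows. \qed

\subsection{Proof of Theorem~\ref{well}}

Put $\rho_0=(r+k)/T$ and $\zeta=\kappa\rho_0$, and let $c_*$ be a small constant. If $\kappa\rho_0^\beta>c_*$, then
\[
\Delta\lesssim\rho_0^\beta=(\rho_0^{1-\beta})^\alpha\lesssim\zeta^\alpha,
\]
and Theorem~\ref{iid} suffices. Assume from now on that $\kappa\rho_0^\beta\le c_*$. Since $\beta\le1/2$, this implies $\zeta\le\kappa^2\rho_0\le1$.

Split the sample into three equal parts. Compute $\hat\mu$ from the first, and pass to differences in the other two. Let $w^\circ$ minimize $F(w)=R(w;\Sigma)-\gamma^{-1}\hat\mu^\top w$ on the hyperplane $\one^\top w=1$. On this hyperplane,
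\begin{equation}\label{sc}
F(w)-F(w^\circ)=\tfrac12\|\Sigma^{1/2}(w-w^\circ)\|^2\ge\frac{\sigma^2}{2\kappa}\|w-w^\circ\|^2 .
\end{equation}

\paragraph{A pilot estimate.}
Lemma~\ref{radius}, applied to the second part, gives $w'$ with $F(w')-F(w^\circ)\le Cc_*\sigma^2\|w^\circ\|^2/\kappa$. We allow failure probability $\delta/4$ for each of $\hat\mu$ and $w'$. For small $c_*$, \eqref{sc} gives $\|w'-w^\circ\|\le\|w^\circ\|/2$. Hence $s:=4\sigma\|w'\|$ lies between $2\sigma\|w^\circ\|$ and $6\sigma\|w^\circ\|$. Call $w$ \emph{$\varepsilon$-good} if $F(w)-F(w^\circ)\le s^2\varepsilon$. For small $c_*$ the pilot is $1/(128\kappa)$-good.

\paragraph{Restarts.}
Suppose $w$ is $\varepsilon$-good with $\varepsilon\le1/(32\kappa)$, and put $D=(s/\sigma)\sqrt{2\kappa\varepsilon}\le s/(4\sigma)$. By \eqref{sc}, the ball of radius $D$ around $w$ contains $w^\circ$. All its points therefore have norm at most $\|w^\circ\|+2D\le s/\sigma$.

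Stage $i\ge1$ runs \eqref{upd} on the intersection of this ball with the hyperplane, with $\varphi_t(w)=-\gamma^{-1}\hat\mu^\top w$. It uses $n_i=\lfloor2^{-i}T/8\rfloor$ fresh differences from the third part and confidence level $2^{-i}\delta/4$. Its confidence parameter is $k_i\le k+i+2$. When $4^i\zeta$ is small, we have $\kappa(r+k_i)/n_i\lesssim4^i\zeta$ and $n_i\ge r+k_i$. By Theorem~\ref{main}, the average iterate is then
\[
C_1\big[(\varepsilon\,4^i\zeta)^\beta+(4^i\zeta)^\alpha\big]\text{-good}.
\]
Put $\varepsilon_i=C_2(4^i\zeta)^\alpha$, where $C_2\ge C_1((4C_2)^\beta+1)$ is large. Since $(1+\alpha)\beta=\alpha$, stage $i$ turns an $\varepsilon_{i+1}$-good point into an $\varepsilon_i$-good one.

Let $i_0$ be the largest integer with $\varepsilon_{i_0+1}\le1/(32\kappa)$. Then $\varepsilon_{i_0+1}>1/(128\kappa)$, so the pilot is $\varepsilon_{i_0+1}$-good. For $i\le i_0$ we have $4^i\zeta\le C_2^{-1/\alpha}$, which is small as required. Run stages $i_0,i_0-1,\dots,1$, or none if $i_0\le0$. The output $\hat w$ is $\varepsilon_1$-good, and the total failure probability is below $\delta$.

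\paragraph{The error in the mean.}
The first-order conditions for $w^\circ$ and $w^*$ give
\[
\|\Sigma^{1/2}(w^\circ-w^*)\|^2=\gamma^{-1}(\hat\mu-\mu)^\top(w^\circ-w^*).
\]
With \eqref{mean}, this yields
\[
\sigma^2\|w^\circ-w^*\|^2\lesssim\kappa^2\rho_0\gamma^{-2}\le\gamma^{-2},\qquad\|\Sigma^{1/2}(w^\circ-w^*)\|^2\lesssim\zeta\gamma^{-2}.
\]
Thus $s^2\lesssim\sigma^2\|w^*\|^2+\gamma^{-2}$, and
\[
G_\gamma(\hat w)-G_\gamma(w^*)=\tfrac12\|\Sigma^{1/2}(\hat w-w^*)\|^2\le2s^2\varepsilon_1+C\zeta\gamma^{-2}.
\]
Since $\zeta\le\zeta^\alpha$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{opt}(i)}\label{pf:low}

We use a market with a calm regime and a rare crisis regime. Let $N=d+1$, $e_0=\one/\sqrt N$, $q\in(0,1]$ and $a=q^{\alpha/2}$. For $\omega\perp e_0$ with $\|\omega\|\le1/2$, put
\[
\Omega_\omega=I+e_0\omega^\top+\omega e_0^\top,\qquad U=e_0e_0^\top+a(I-e_0e_0^\top).
\]
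Let $X=UY$, where
\[
Y\sim(1-q)\,\mathcal N(0,I)+q\,\mathcal N(0,q^{-2/p}\Omega_\omega).
\]
Since $a\ge q$, the number $\tau=1-q+a$ lies in $[1,2]$. The covariance matrix is
\[
\Sigma=U\big((1-q)I+a\Omega_\omega\big)U=\tau U^2+a^2(e_0\omega^\top+\omega e_0^\top).
\]
The spectrum of $\Omega_\omega$ lies in $[1/2,3/2]$. Hence $1\le\|\Sigma\|\le5/2$ and $\Tr\Sigma\le2(1+q^\alpha d)$. Also,
\[
v^\top\Sigma v\ge\tfrac12\|Uv\|^2,\qquad\E|v^\top X|^p\le3^{p/4}\big(1+(3/2)^{p/2}\big)\|Uv\|^p .
\]
The moment condition thus holds with constant $3^{1/4}\sqrt5<3$.

Every portfolio has the form $w=(e_0-\vartheta/\tau)/\sqrt N$ with $\vartheta\perp e_0$. Expanding its risk shows that the optimum is at $\vartheta=\omega$. So $\|w^*\|^2\le2/N$, and
\begin{equation}\label{exc}
R(w;\Sigma)-R(w^*;\Sigma)=\frac{q^\alpha}{2\tau N}\|\vartheta-\omega\|^2 .
\end{equation}
We make three choices of $q$ and $d$. In each of them $\Tr\Sigma\le6r$.

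\paragraph{Effective rank.}
Take $q=(r/T)^{1/(1+\alpha)}$ and $d=\lceil qT\rceil\le2qT$. By a volume argument there are at least $8^d$ admissible vectors $\omega$ at mutual distances at least $1/16$. By convexity, the relative entropy of one observation with respect to the model $\omega=0$ is at most $-\frac q2\log(1-\|\omega\|^2)\le q/4$. By Fano's inequality, for some $\omega$ we have $\|\hat\vartheta-\omega\|\ge1/32$ with probability at least
\[
1-\frac{d/4+\log2}{d\log8}>\frac12 .
\]

\paragraph{Confidence.}
Take $d=1$, the two vectors $\omega$ of norm $1/2$, and $q=\log(1/(4\delta))/(2T)\le1/2$. No crisis occurs with probability $(1-q)^T\ge4\delta$. On this event the law of the sample does not depend on $\omega$. So for one of the two vectors, $\|\hat\vartheta-\omega\|\ge1/2$ with probability at least $2\delta$.

\paragraph{Outliers.}
If $m\ge1$, take the same two vectors and $q=m/(2T)$. The adversary replaces the first $m$ crisis returns by independent calm ones. With probability at least $1/2$ this removes every crisis. So for one of the two vectors, $\|\hat\vartheta-\omega\|\ge1/2$ with probability at least $1/4$.

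\medskip
The largest of the three values of $q^\alpha$ is at least $c\Delta_*$, and \eqref{exc} completes the proof. \qed

For the comment after Theorem~\ref{opt}, take $U=I$, $q=r/T$ and $d=\lceil r\rceil$. Then $\Sigma e_0=\tau e_0+a\omega$. The same use of Fano's inequality shows that any estimator of $\Sigma e_0$ errs by at least $a/32$ with probability greater than $1/2$, for some $\omega$.

\subsection{Proof of Theorem~\ref{opt}(ii)}

We run entropic mirror descent on Gaussian mixtures, a device used by Zhang et al.\ (2026). We add a truncated quadratic term to the score in order to exploit curvature.

Rescale so that $\sigma=D=1$. In this section put
\[
q=\max\{(r/T)^{1/(1+\alpha)},k/T\},\quad V=K^4q^{\alpha-1},\quad\ell=qT,\quad\theta=c_0/(2000V).
\]
Let $\mathcal U\subset\W$ be a finite $1/T$-net. Write $P_u=\mathcal N(u,I/\ell)$, and let $\mathcal P$ be the convex hull of $\{P_u:u\in\mathcal U\}$. Take $\pi_1$ to be one of the $P_u$, and let $w_t\in\W$ be the mean of $\pi_t$. With $h=v-w_t$ and $\tilde\xi=w_t^\top x\,\ind\{|w_t^\top x|\le Kq^{-1/p}\}$, define $f_t(x,v)=f'+f''$ by
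\[
f'=\tfrac14\psi(4\theta\tilde\xi\,x^\top h),\qquad f''=\tfrac1{16}\min\{\theta(x^\top h)^2,1\}.
\]
Note that $|f_t|\le1/2$. Let $\tilde\pi_t$ be the probability measure proportional to $e^{-f_t(X'_t,\cdot)}\pi_t$. Let $\pi_{t+1}$ minimize $\KL(\cdot\,\|\tilde\pi_t)$ over the compact convex set $\mathcal P$.

The Pythagorean inequality for this projection (Csisz\'ar, 1975) gives, for $u\in\mathcal U$,
\[
\KL(P_u\|\pi_{t+1})\le\KL(P_u\|\tilde\pi_t)\le\KL(P_u\|\pi_t)+\int f_t\,dP_u+\int(f_t^2-f_t)\,d\pi_t .
\]
Sum over $t$ and use $\KL(P_u\|\pi_1)\le2\ell$. Apply Lemma~\ref{conc} to $f_t$ and to $\int(f_t^2-f_t)\,d\pi_t$, whose square is at most $3\int f_t^2\,d\pi_t$. With probability at least $1-\delta$, for all $u\in\mathcal U$,
\begin{equation}\label{md}
0\le8\ell+\sum_t\int\E_t(f_t+f_t^2)\,dP_u-\sum_t\int\E_t(f_t-4f_t^2)\,d\pi_t .
\end{equation}

By Lemma~\ref{mom}(i) and (ii),
\begin{gather*}
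|\E_tf'-\theta w_t^\top\Sigma_th|\le\theta\sqrt{Vq}\,\|h\|_t+4\theta^2V\|h\|_t^2\le5\theta^2V\|h\|_t^2+q,\\
4\E_tf_t^2\le8\theta^2V\|h\|_t^2+\tfrac12\E_tf'' .
\end{gather*}
Fix $u\in\mathcal U$ and put $H=\|u-w_t\|_t^2\le4$. Since $r/\ell\le q^\alpha$, we have $\theta\int\|h\|_t^2\,dP_u\le\theta H+q$. Lemma~\ref{mom}(iii) and the symmetry of $P_u$ about $u$ give the lower bound in
\[
\frac{c_0\theta H}{64}\le\int\E_tf''\,dP_u\le\frac{\theta H+q}{16}.
\]
As $13\theta V\le c_0/128$, these estimates imply
\begin{align*}
\int\E_t(f_t-4f_t^2)\,dP_u&\ge\theta w_t^\top\Sigma_t(u-w_t)-2q,\\
\int\E_t(f_t+f_t^2)\,dP_u&\le\theta w_t^\top\Sigma_t(u-w_t)+\tfrac12\theta H+2q=\theta\big(R(u;\Sigma_t)-R(w_t;\Sigma_t)\big)+2q .
\end{align*}
Average the first inequality with the mixture weights of $\pi_t$. The linear term vanishes, because $w_t$ is the mean of $\pi_t$. Substituting both bounds into \eqref{md} gives
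\[
\frac1T\sum_t\big(R(w_t;\Sigma_t)-R(u;\Sigma_t)\big)\le\frac{12q}{\theta}\lesssim q^\alpha\le\Delta_*\quad\text{for all }u\in\mathcal U .
\]
Passing from $\mathcal U$ to $\W$ costs at most $1/T\le\Delta_*$. \qed

\end{document}
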